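\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mat}{\mathbf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dir}{Dir}

\title{Fast and Guaranteed Gibbs Sampling via Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collapsed Gibbs sampling is the standard algorithm for Bayesian inference in latent Dirichlet allocation (LDA). Wang, Tung, Smola and Anandkumar observed that its burn-in nearly disappears when it starts from topics found by tensor decomposition. We prove this. For $D$ documents drawn from the model, with $D$ above a polynomial threshold and topics that are positive and linearly independent, their hybrid method samples the full posterior in total variation after $O(\log D)$ sweeps. The hidden factor is an explicit polynomial times the relaxation time of inference for one document with known topics. We also give a well-conditioned model on which the same sampler, started from random labels, is trapped with constant probability for $e^{\Omega(D)}$ sweeps. The upper bound follows from a general theorem that converts a rough point estimate into a posterior sample for discrete latent variable models with Dirichlet priors.
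\end{abstract}

\section{Introduction}

There are two standard ways to fit a latent variable model such as LDA \cite{lda}. Tensor methods decompose a few empirical moments \cite{spectral-lda,power}. They have polynomial guarantees, but they return only a point estimate and discard most of the information in a document. The collapsed Gibbs sampler \cite{gs} targets the whole posterior and usually fits better. However, the posterior is multimodal, and one does not know how long to run the chain.

Wang, Tung, Smola and Anandkumar \cite{wtsa} combined the two. They estimated topics by a sketched tensor decomposition and started the sampler there. On Wikipedia, three sweeps from this start did better than one hundred from a random start. They proposed tensor decomposition as a way to shorten burn-in and avoid local optima. Their theory covers the decomposition only, which leaves two questions. Does the hybrid method produce a correct posterior sample quickly? And is the initialization needed, or does it only save a constant factor?

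We answer both questions.

\paragraph{A guarantee for the hybrid method:} Given polynomially many documents, the hybrid method samples the joint posterior of topics and labels in $O(\log D)$ sweeps (Theorem~\ref{thm:lda}). The bound is non-asymptotic, concerns the unmodified collapsed chain, and assumes no warm start. Up to a polynomial factor, inference with unknown topics is as fast as inference for one document with known topics. The whole algorithm runs in polynomial time if the number of topics is bounded, or the document length is bounded, or the document prior has $\alpha\ge1$. If the topic prior has $\beta\ge1$, we also allow topics with zero entries, at the price of polynomially many sweeps.

\paragraph{An exponential separation from random initialization:} On a well-specified model with three nearly disjoint topics, the sampler started from uniformly random labels finds wrong topics with constant probability and keeps them for $e^{\Omega(D)}$ sweeps (Theorem~\ref{thm:trap}). The failure is not caused by label switching. On the same model the hybrid method needs $O(\log D)$ sweeps.

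\paragraph{From point estimates to posterior samples:} The upper bound holds for a class that includes mixtures of discrete distributions and hidden Markov models (Theorem~\ref{thm:general}). The initial estimate needs only a fixed inverse polynomial accuracy, independent of $D$. A small error that does not vanish with more data, such as the error of a sketch, is therefore harmless.

\paragraph{Related Works:} Refinement of a good initial estimate has been analyzed for EM \cite{zczj,bwy}, where the output is still a point estimate. For collapsed Gibbs sampling in LDA, Jonasson \cite{jon17} proved polynomial mixing from typical states for two long documents, two words and two topics. His recent study of mean-field Gibbs dynamics \cite{jon26} includes several LDA-type samplers among its applications. Mou et al.\ \cite{mou} obtain polynomial mixing for a mixture model with a specially designed chain.

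The closest general results use Bayesian asymptotics \cite{bc,kamatani,az}. In particular, Ascolani and Zanella \cite{az} show that two-block Gibbs samplers for hierarchical models mix in a bounded number of iterations from a warm start, as the number of groups tends to infinity with the global dimension fixed. Nickl and Wang \cite{nw} combine local log-concavity with an initial estimator to obtain polynomial bounds for Langevin algorithms in inverse problems. We follow this localization strategy for a discrete chain from which the parameter has been integrated out. To our knowledge, Theorem~\ref{thm:lda} is the first guarantee for collapsed Gibbs sampling in LDA that includes the initialization and is polynomial in the vocabulary size and the number of topics.

On the negative side, posterior sampling in topic models is NP-hard for worst-case data \cite{td19}. For very small $\alpha$ it is hard even with known topics \cite{sr}. Tosh and Dasgupta \cite{td14} exhibit bottlenecks for the Gibbs sampler on Gaussian mixtures. Failure from uninformed starts is known for EM on Gaussian mixtures \cite{jin} and for local chains in nonlinear regression \cite{bmnw}. Theorem~\ref{thm:trap} shows that the collapsed LDA chain actually reaches a trap from its customary start.

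\section{Preliminaries}

\paragraph{Latent Dirichlet allocation} A topic matrix $\Phi\in\R^{V\times K}$ has probability vectors $\Phi_1,\dots,\Phi_K$ as its columns. To generate a document of $m\ge3$ words, draw $\theta\sim\Dir(\alpha,\dots,\alpha)$, then labels $z_i\sim\theta$ and words $w_i\sim\Phi_{z_i}$. Put $\alpha_0=K\alpha$. Under the prior, the topics are independent with law $\Dir(\beta,\dots,\beta)$.

The corpus consists of $D$ independent documents generated from a fixed $\Phi^*$. We write $\pi$ for the posterior of $\Phi$ and the vector $\mat z$ of all labels. The distance $\dist(\Phi,\Phi')$ is the largest entrywise difference, minimized over permutations of the columns. Our bounds involve
\[
\mu_v=\frac1K\sum_k\Phi^*_{vk},\qquad
\sigma=\sigma_{\min}\big(\mathrm{diag}(K\mu)^{-1/2}\Phi^*\big),\qquad
\rho=\min_v\frac{\min_k\Phi^*_{vk}}{\max_k\Phi^*_{vk}}.
\]
We assume throughout that $\mu_{\min}=\min_v\mu_v>0$ and that the topics are linearly independent, so that $\sigma>0$. Note that $V\le1/\mu_{\min}$.

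\paragraph{Collapsed Gibbs sampling} One step picks one of the $mD$ tokens uniformly and redraws its label given all the others. For word $v$ in document $d$, the new label is $k$ with probability proportional to
\begin{equation}\label{eq:gibbs}
(\alpha+n_{dk})\,\frac{\beta+N_{vk}}{V\beta+N_k}.
\end{equation}
Here $n_{dk}$, $N_{vk}$ and $N_k$ count the other tokens with label $k$ in document $d$, among the occurrences of $v$, and in the whole corpus. A \emph{sweep} is $mD$ steps and takes $O(KmD)$ operations. The \emph{empirical topics} are $N_{vk}/N_k$, with all tokens counted.

\paragraph{Relaxation time} The relaxation time, in sweeps, of a distribution on $[K]^m$ is the least $\tau\ge1$ such that $\Var f\le\tau\sum_i\E\Var(f\mid z_{-i})$ for all $f$. For LDA, $\tau$ denotes the supremum of the relaxation times of $p_\Phi(z\mid w)$ over documents $w$ of the corpus and positive $\Phi$ with $|\Phi_{vk}-\Phi^*_{vk}|\le\mu_v/m$. It concerns one document with known topics. To make our bounds explicit, we check in Appendix~\ref{app:tech} that
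\begin{equation}\label{eq:tau}
\tau\le2^{13}m\quad\text{if }\alpha\ge1,\qquad\qquad
\tau\le2^{13}m\,(m/\alpha)^{\min(m,K)}\quad\text{if }\alpha<1.
\end{equation}

\paragraph{Spectral LDA} Let $\mat P_i$ be the law of the first $i$ words of a document. Let $\mat P_{21}$ be the sum of the three placements of $\mat P_2\otimes\mat P_1$. By \cite{spectral-lda},
\begin{align}
\mat M_2:=\sum_k\Phi_k^{\otimes2}&=K\big[(\alpha_0+1)\mat P_2-\alpha_0\mat P_1^{\otimes2}\big],\label{eq:m2}\\
\mat M_3:=\sum_k\Phi_k^{\otimes3}&=\frac{K(\alpha_0+1)(\alpha_0+2)}2\Big[\mat P_3-\frac{\alpha_0\mat P_{21}}{\alpha_0+2}+\frac{2\alpha_0^2\,\mat P_1^{\otimes3}}{(\alpha_0+1)(\alpha_0+2)}\Big].\label{eq:m3}
\end{align}
Spectral LDA inserts an estimate of $\mat P_3$ and its marginals into these formulas. From the top $K$ eigenpairs of $\widehat{\mat M}_2$ it forms $\mat W$ with $\mat W^\top\widehat{\mat M}_2\mat W=\mat I$. It runs the robust tensor power method \cite{power} on $\widehat{\mat M}_3(\mat W,\mat W,\mat W)$ to find unit vectors $\hat o_k$, and returns $\widehat\Phi_k=\widehat{\mat M}_2\mat W\hat o_k$.

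\section{Gibbs sampling via tensor decomposition}

\subsection{The hybrid method}

Algorithm~\ref{alg} is the procedure of \cite[Section 5.2]{wtsa}, stated with random scan and an unsketched first step. The last step permutes the labels at random. This accounts for the $K!$ equivalent modes of the posterior and does not affect any quantity that is invariant under relabeling.

\begin{algorithm}[h]
\caption{Hybrid method}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input}: corpus, $K$, $\alpha$, $\beta$, number of sweeps $T$, failure probability $\delta$ of the power method.
\State Run spectral LDA on the symmetrized empirical law of the first three words. Raise all entries to at least $1/D$ and renormalize the columns, obtaining $\widehat\Phi$.
\State From arbitrary labels, run $T$ sweeps with the fraction in Eq.~\eqref{eq:gibbs} replaced by $\widehat\Phi_{vk}$.
\State Run $T$ sweeps of the collapsed sampler, Eq.~\eqref{eq:gibbs}.
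\State Apply a uniformly random permutation of $[K]$ to the labels. Draw $\Phi_k\sim\Dir(\beta+N_{\cdot k})$ for each $k$.
\Statex \textbf{Output}: $(\Phi,\mat z)$.
\end{algorithmic}
\end{algorithm}

\subsection{Why the initialization suffices}

The third moment is used three times. It provides the starting point. It distinguishes $\Phi^*$ from all distant parameters, so almost all posterior mass lies in the relabelings of a small box $B$ around $\Phi^*$. It also bounds the Fisher information from below, which makes the posterior strongly log-concave on $B$.

Now condition on $\Phi\in B$. The law of $\mat z$ becomes a strongly log-concave mixture of distributions under which the documents are independent. The curvature of the mixing law is of order $D$, and so is the information that $\mat z$ carries about $\Phi$. These two factors cancel, so the Gibbs sampler for the conditioned law contracts entropy at a rate per sweep that does not depend on $D$.

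The actual chain knows nothing about $B$. We show that its transitions differ from the conditioned ones with probability at most $e^{-\kappa D}$, for an inverse polynomial $\kappa$, when the state has the conditioned law. The spectral start has density at most $e^{\kappa D/2}$ with respect to that law. The two chains therefore stay coupled for exponentially many steps.

\section{Convergence analysis}

We state the results here and prove them in the appendix. In the upper bounds, $C$ is an absolute constant.

\subsection{Analysis of the hybrid method}

\begin{thm}\label{thm:lda}
Suppose that (a) $\rho>0$, or (b) $\beta\ge1$. There is a number $R$, bounded by a fixed polynomial in $m$, $K$, $1/\mu_{\min}$, $1/\sigma$, $\alpha^{\pm1}$, $\beta^{\pm1}$ and, in case (a), $1/\rho$, with the following property. Let $D\ge R$ and $e^{-D/R}\le\epsilon\le1/2$, and let
\begin{align*}
T&\ge C\tau\,\frac{m^6K^3(K+m/\alpha)^5(\alpha_0+2)^4}{\rho^5\sigma^6}\,\log\frac D\epsilon&&\text{in case (a)},\\
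T&\ge C\tau\,m^2(K+m/\alpha)^2D^2&&\text{in case (b)}.
\end{align*}
Then, with probability at least $1-\delta-e^{-D/R}$ over the corpus and step 1, the law of the output of Algorithm~\ref{alg} is within total variation distance $\epsilon$ of the posterior $\pi$.
\end{thm}

In case (a) the running time is nearly linear in $D$. The number of sweeps depends on the vocabulary only through $\rho$, $\sigma$ and $\tau$. In step 1, spectral LDA may be replaced by any estimator with $\dist(\widehat\Phi,\Phi^*)\le1/R$, even one computed from the same corpus. A sketched decomposition of this accuracy thus gives the same guarantee as an exact one.

Case (a) covers topics drawn from the prior, for every fixed $\beta>0$ and $V\ge K$. To see this, write $\Phi^*$ as a column-normalized matrix of independent Gamma$(\beta)$ variables. Each variable falls in a given interval of length $t$ with probability at most $2t^{\min(\beta,1)}$. This bounds from below both the entries and the distance of each column from the span of the others. Markov's inequality bounds the column sums. Hence $1/\mu_{\min}$, $1/\sigma$ and $1/\rho$ are polynomial in $V/\delta$ with probability $1-\delta$, with a polynomial that depends on $\beta$.

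\subsection{Analysis of random initialization}

\begin{thm}\label{thm:trap}
Let $K=V=m=3$ and $\Phi^*=(1-\alpha)\mat I+\frac\alpha3\mat 1\mat 1^\top$. For every sufficiently small $\alpha>0$ and every $\beta>0$, there is $c>0$ such that the following holds for all large $D$. Start the collapsed sampler from independent uniform labels. With probability at least $c$ over the corpus and the run, at every step between sweep $c^{-1}\log D$ and sweep $e^{cD}$:
\begin{itemize}
\item two of the three empirical topics put mass at least $0.9$ on the same word;
\item the state lies in a fixed set that is invariant under relabeling and has posterior probability at most $e^{-cD}$.
\end{itemize}
\end{thm}

This model has $\sigma=1-\alpha$ and $\rho\ge\alpha/3$, so Theorem~\ref{thm:lda}(a) applies to it. The initialization alone changes the number of sweeps from $e^{\Omega(D)}$ to $O(\log D)$.

\subsection{General latent variable models}\label{sec:general}

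Let $\Phi\in\R^J$ range over a product $\Omega$ of probability simplices. We call the index set of a simplex a \emph{block}, and give the blocks independent $\Dir(\beta,\dots,\beta)$ priors. A \emph{record} consists of an observation $w$ from a finite set and hidden labels $z\in[K]^m$, with
\begin{equation}\label{eq:model}
p_\Phi(w,z)=q(w,z)\prod_j\Phi_j^{\,n_j(w,z)},\qquad q>0,\quad n_j\in\{0,1,2,\dots\}.
\end{equation}
We regard $p_\Phi(w)=\sum_zp_\Phi(w,z)$ as a polynomial on $\R^J$. A group $G$ of permutations of the labels acts on $\Phi$ by permuting coordinates. It maps blocks to blocks and satisfies $p_{g\Phi}(w,gz)=p_\Phi(w,z)$. Put $\dist(\Phi,\Phi')=\min_g|g\Phi-\Phi'|_\infty$.

We observe $D$ independent draws $w_1,\dots,w_D$ from $p_*=p_{\Phi^*}$. The collapsed sampler redraws a uniformly chosen label from its posterior law given the other labels.

Let $\mathcal J(w)$ be the set of $j$ with $n_j(w,z)>0$ for some $z$. Put $u_j=\Pr[j\in\mathcal J(w)]$ and $\|h\|_u^2=\sum_ju_jh_j^2$. For a block $b$, put $c_b=\E\sum_{j\in b}n_j$. The following conditions involve scales $s_j\in[\Phi_j^*,1]$ and numbers $L\ge\max(m,2)$ and $\varphi,\gamma,\Delta\in(0,1]$. We write $\partial_h=\sum_js_jh_j\,\partial/\partial\Phi_j$ and $X=\{h:\sum_{j\in b}s_jh_j=0\text{ for all }b\}$.

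\begin{description}
\item[(C1) Smoothness.] $\sum_jn_j(w,z)\le L$ and $p_{\Phi^*+s/L}(w)\le\frac32p_*(w)$ for all $w,z$. Also $s_jc_b\ge\varphi$ whenever $j\in b$.
\item[(C2) Information.] $I(h):=\sum_w(\partial_hp_*(w))^2/p_*(w)\ge\gamma\|h\|_u^2$ for all $h\in X$.
\item[(C3) Identifiability.] The laws of $w$ satisfy $\TV(p_\Phi,p_*)\ge\Delta\dist(\Phi,\Phi^*)$ for all $\Phi\in\Omega$. Also $|g\Phi^*-\Phi^*|_\infty\ge\Delta$ for $g\ne\mathrm{id}$.
\end{description}
Condition (C1) implies $p_*(w)>0$ for all $w$. Let $\tau$ bound the relaxation time of $p_\Phi(z\mid w_d)$ for all $d$ and all positive $\Phi\in\Omega$ with $|\Phi_j-\Phi^*_j|\le s_j/L$.

\begin{thm}\label{thm:general}
Assume (C1)--(C3) and one of the following:
\begin{itemize}
\item[(a)] $\Phi_j^*\ge s_j/L$ and $p_*(z\mid w)\ge e^{-L}$ for all $j,w,z$;
\item[(b)] $\beta\ge1$.
\end{itemize}
There is $R$, bounded by a fixed polynomial in $L,J,1/\varphi,1/\gamma,1/\Delta,\beta^{\pm1}$, such that for $D\ge R$ the data have the following property with probability at least $1-e^{-D/R}$.

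Take any positive $\widehat\Phi\in\Omega$ with $\dist(\widehat\Phi,\Phi^*)\le1/R$ and any $\epsilon\in[e^{-D},1/2]$. Start the collapsed sampler from $\prod_dp_{\widehat\Phi}(z_d\mid w_d)$. Run at least $C\tau L^5\gamma^{-1}\log(D/\epsilon)$ sweeps in case (a), or at least $C\tau L^2D^2$ sweeps in case (b). Apply a uniformly random $g\in G$. Then the law of the labels is within total variation distance $\epsilon+\tau e^{-D/R}$ of their posterior.
\end{thm}

Away from the boundary of $\Omega$, only identifiability needs to be checked.

\begin{prop}\label{prop:interior}
Suppose (C3) holds, $\Phi^*_j,c_b\ge\varphi_0$ for all $j,b$, and $m$, $\sum_jn_j$ and $-\log p_*(z\mid w)$ are always at most $n$. Then Theorem~\ref{thm:general}(a) applies with $s=\Phi^*$, $L=3n$, $\varphi=\varphi_0^2$ and $\gamma=\Delta^2\varphi_0^2/J$.
\end{prop}

Mixtures of discrete distributions have the form \eqref{eq:model}, with $m=\tau=1$. Hidden Markov models observed through independent sequences have this form as well. Condition (C3) is the kind of polynomial identifiability that tensor methods provide for such models \cite{power,bcv}. We carry out its verification for LDA only.

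\section{Conclusion}

A rough tensor decomposition suffices to make collapsed Gibbs sampling a provably correct and fast posterior sampler, and without it the sampler can need exponential time.

Several limitations remain. The model is well specified, $K$ is known, the scan is random, and the polynomials are large. When $\alpha<1$ and both $m$ and $K$ grow, Eq.~\eqref{eq:tau} is not polynomial, and Theorem~\ref{thm:lda} is only a reduction to single-document inference. Theorem~\ref{thm:trap} gives a constant failure probability, so it does not rule out random restarts.

{\small
\begin{thebibliography}{99}
\bibitem{spectral-lda} A.~Anandkumar, D.~Foster, D.~Hsu, S.~Kakade, and Y.-K.~Liu. A spectral algorithm for latent Dirichlet allocation. In \emph{NIPS}, 2012.
\bibitem{power} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 15:2773--2832, 2014.
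\bibitem{az} F.~Ascolani and G.~Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.}, 2024.
\bibitem{bwy} S.~Balakrishnan, M.~Wainwright, and B.~Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 2017.
\bibitem{bmnw} A.~Bandeira, A.~Maillard, R.~Nickl, and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A}, 2023.
\bibitem{bb} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 2019.
\bibitem{bc} A.~Belloni and V.~Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.}, 2009.
\bibitem{bcv} A.~Bhaskara, M.~Charikar, and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{COLT}, 2014.
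\bibitem{lda} D.~Blei, A.~Ng, and M.~Jordan. Latent Dirichlet allocation. \emph{JMLR}, 3:993--1022, 2003.
\bibitem{bl} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{GAFA}, 2000.
\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 1996.
\bibitem{ghs} R.~Gheissari and A.~Sinclair. Low-temperature Ising dynamics with random initializations. In \emph{STOC}, 2022.
\bibitem{gs} T.~Griffiths and M.~Steyvers. Finding scientific topics. \emph{PNAS}, 101:5228--5235, 2004.
\bibitem{govw} N.~Grunewald, F.~Otto, C.~Villani, and M.~Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. IHP Probab. Stat.}, 2009.
\bibitem{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~Wainwright, and M.~Jordan. Local maxima in the likelihood of Gaussian mixture models. In \emph{NIPS}, 2016.
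\bibitem{jon17} J.~Jonasson. Fast mixing for latent Dirichlet allocation. arXiv:1701.02960, 2017.
\bibitem{jon26} J.~Jonasson. The mixing time of mean-field Gibbs--Ornstein--Uhlenbeck processes. arXiv:2610.08103, 2026.
\bibitem{kamatani} K.~Kamatani. Local consistency of Markov chain Monte Carlo methods. \emph{Ann. Inst. Statist. Math.}, 2014.
\bibitem{kifer} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 1981.
\bibitem{kurtz} T.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.}, 1970.
\bibitem{ls} G.~Lawler and A.~Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans. AMS}, 1988.
\bibitem{lz} H.~Lee and K.~Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999, 2024.
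\bibitem{lwk} J.~Liu, W.~Wong, and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 1994.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem{mou} W.~Mou, N.~Ho, M.~Wainwright, P.~Bartlett, and M.~Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.
\bibitem{nh} R.~Neal and G.~Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 1998.
\bibitem{nw} R.~Nickl and S.~Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. \emph{J. Eur. Math. Soc.}, 2024.
\bibitem{schwartz} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 1965.
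\bibitem{sr} D.~Sontag and D.~Roy. Complexity of inference in latent Dirichlet allocation. In \emph{NIPS}, 2011.
\bibitem{td14} C.~Tosh and S.~Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. In \emph{ICML}, 2014.
\bibitem{td19} C.~Tosh and S.~Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. In \emph{COLT}, 2019.
\bibitem{wtsa} Y.~Wang, H.-Y.~Tung, A.~Smola, and A.~Anandkumar. Fast and guaranteed tensor decomposition via sketching. In \emph{NIPS}, 2015.
\bibitem{zczj} Y.~Zhang, X.~Chen, D.~Zhou, and M.~Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. \emph{JMLR}, 2016.
\end{thebibliography}}

\clearpage
\appendix
\section{Proofs}

\subsection{Some technical lemmas}\label{app:tech}

For $f\ge0$ let $\Ent f=\E f\log f-\E f\log\E f$. We use the following standard facts.
\begin{itemize}
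\item[(F1)] $\Ent f=\E\Ent(f\mid Y)+\Ent\E[f\mid Y]$. In particular, further conditioning cannot increase the expected conditional entropy. Under a product measure, $\Ent f\le\sum_i\E\Ent(f\mid\text{all factors but the $i$th})$. The same statements hold for $\Var$.
\item[(F2)] If a density $e^{-U}$ on a convex subset of a Euclidean space satisfies $\nabla^2U\succeq\lambda$, then $\Ent g\le\frac1{2\lambda}\E[\|\nabla g\|^2/g]$. This is the Bakry--\'Emery inequality; see \cite{bl}.
\item[(F3)] Always $\Var\sqrt f\le\Ent f$. If every point has probability at least $p$, then $\Ent f\le(2+\log(1/p))\Var\sqrt f$ \cite[Appendix]{dsc}.
\item[(F4)] If $\E e^{t(S-\E S)}\le e^{vt^2/2}$ for all $t$, then $\Cov(f,S)^2\le2v\,\E f\,\Ent f$. This follows from the variational formula for entropy.
\end{itemize}

The next lemma is an instance of the usual conductance argument; see \cite{lz} for its use with data augmentation.

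\begin{lem}\label{lem:iso}
Let $y$ have a log-concave density on a compact convex set whose relative interior lies in the positive orthant. Given $y$, let $z_1,\dots,z_n$ be independent with finite ranges. Suppose that the unnormalized probability of each value of $z_i$ is a positive constant times a monomial in $y$ of degree at most $L$, where $L\ge1$. Then $\Var f(z)\le2^{13}nL^2\,\E\Var(f\mid y)$.
\end{lem}

\begin{proof}
Put $\eta=\max_j|\log(y_j/y_j')|$. The log-likelihood ratio of $z_i$ between $y$ and $y'$ has range at most $2L\eta$. Hoeffding's lemma bounds the corresponding divergence by $L^2\eta^2/2$. By Pinsker's inequality, the two laws of $z$ are within total variation distance $L\sqrt n\,\eta/2$.

Let $e,y,y',e'$ lie in this order on a chord with endpoints $e,e'$. Since $e,e'\ge0$, the cross-ratio distance satisfies
\[
d(y,y')=\frac{|y-y'|\,|e-e'|}{|e-y|\,|y'-e'|}\ge\max\Big\{\frac{|y-y'|}{|e-y|},\frac{|y-y'|}{|y'-e'|}\Big\}\ge\eta .
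\]
By \cite[Theorem 2.5]{lv}, every measurable partition of the support satisfies $\Pr(S_3)\ge d(S_1,S_2)\Pr(S_1)\Pr(S_2)$.

Consider the reversible chain $y\to z\to y'$ and a set $S$. Let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the points that cross to the other side with probability less than $1/4$. Let $S_3$ be the rest. Then $d(S_1,S_2)\ge d_0:=1/(L\sqrt n)$. Either $S_3$ contains half the mass of $S$ or of $S^c$, or $S_1$ and $S_2$ each contain half the mass of their side. In both cases $\Pr(S_3)\ge d_0\Pr(S)\Pr(S^c)/4$. The stationary flow from $S$ to $S^c$ is at least $\Pr(S_3)/8$. Cheeger's inequality \cite{ls} gives a spectral gap $\lambda\ge(d_0/32)^2/8$.

The squared maximal correlation of $y$ and $z$ is therefore at most $1-\lambda$. Hence $\Var\E[f\mid y]\le(1-\lambda)\Var f$, which is the claim.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:tau}]
For $\alpha\ge1$, the posterior density $\prod_k\theta_k^{\alpha-1}\prod_i(\Phi\theta)_{w_i}$ is log-concave. Apply Lemma~\ref{lem:iso} with $y=\theta$, $n=m$ and $L=1$, and then (F1).

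For $\alpha<1$, compare with $\alpha=1$. A label used $n\ge1$ times multiplies the unnormalized weight by $\alpha(\alpha+1)\cdots(\alpha+n-1)/n!\in[\alpha/m,1]$. Both $\Var f$ and $\E\Var(f\mid z_{-i})$ are minima of weighted sums of squares. So the relaxation time grows by at most the factor $(m/\alpha)^{\min(m,K)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
Since $(1+1/L)^n\le e^{1/3}<3/2$, (C1) holds. Hypothesis (a) is immediate. For $h\in X$, let $\Phi_j=\Phi_j^*(1+th_j)$ and let $t\downarrow0$. By Cauchy--Schwarz, $\TV(p_\Phi,p_*)\le t\sqrt{I(h)}/2+o(t)$. Also $\dist(\Phi,\Phi^*)\ge t\varphi_0|h|_\infty$ for small $t$. Thus (C3) and $\|h\|_u^2\le J|h|_\infty^2$ give (C2).
\end{proof}

\subsection{Analysis of general latent variable models}

In this section, \emph{polynomial} means bounded by a fixed polynomial in $L,J,1/\varphi,1/\gamma,1/\Delta,\beta^{\pm1}$. \emph{Negligible} means at most $e^{-D/R}$ for a polynomial $R$. We assume that $D$ exceeds a sufficiently large polynomial.

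\subsubsection{The likelihood near the true parameter}

We use coordinates $\Phi_j=\Phi_j^*+s_jx_j$, and identify $\Phi$ with $x$. Put
\[
\ell_w(x)=\log\frac{p_\Phi(w)}{p_*(w)},\qquad\ell=\sum_d\ell_{w_d},\qquad|h|_w=\max_{j\in\mathcal J(w)}|h_j| .
\]
As a polynomial in $x$, $p_\Phi(w)$ has nonnegative coefficients and involves only the coordinates in $\mathcal J(w)$. By (C1), $|p_\Phi(w)/p_*(w)-1|\le1/2$ for all complex $x$ with $|x|_w\le1/L$. So $\ell_w$ is holomorphic and bounded by $1$ there. Cauchy's estimates give, for $|x|_\infty\le1/(2L)$ and $i\le3$,
\begin{equation}\label{eq:cauchy}
|\partial_{h_1}\cdots\partial_{h_i}\ell_w(x)|\le(6L)^i|h_1|_w\cdots|h_i|_w .
\end{equation}

The polynomial $\sum_wp_\Phi(w)$ equals $1$ on the affine hull of $\Omega$. Its partial derivatives at $\Phi^*$ are therefore constant on each block $b$. Multiplying them by $\Phi_j^*$ and summing over $j\in b$ shows that the constant is $c_b$. Hence, for $h\in X$ and $j\in b$,
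\begin{equation}\label{eq:score}
\E\,\partial_h\ell_w(0)=0,\qquad\E\,\partial_h^2\ell_w(0)=-I(h),\qquad\E\,\frac{\partial\ell_w}{\partial x_j}(0)=s_jc_b .
\end{equation}
With \eqref{eq:cauchy} and (C1), this gives $u_{\min}:=\min_ju_j\ge\varphi/(6L)$. Condition (C1) also gives $s_j\ge\varphi/L$ and $\varphi\le c_b\le L$.

Let $B(t)=\{\Phi\in\Omega:|x|_\infty\le t\}$, and set
\[
r=\frac{\gamma\Delta\varphi}{10^5L^4},\qquad B=B(r),\qquad a=\frac{r\varphi}{4J},\qquad r_1=\frac a{100L^2}.
\]
By (C3), the boxes $gB$ are disjoint. Let $\xi$ be an inverse polynomial with $\xi J^2\le\gamma u_{\min}r_1^2/8$; we fix it at the end. By Hoeffding's inequality, except with negligible probability:
\begin{itemize}
\item[(E1)] each $j$ lies in $\mathcal J(w_d)$ for at most $2Du_j$ records, so that $\sum_d|h|_{w_d}^2\le2D\|h\|_u^2$ for all $h$;
\item[(E2)] every entry of the gradient and Hessian of $\ell/D$ at $x=0$ is within $\xi$ of its mean.
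\end{itemize}
We assume these events from now on.

\begin{lem}\label{lem:curv}
For $x\in B$ and $h\in X$,
\[
-\partial_h^2\ell(x)\ge\tfrac34\gamma D\|h\|_u^2,\qquad\quad\ell(x)\le D\xi J-\tfrac38\gamma u_{\min}D|x|_\infty^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:cauchy}, \eqref{eq:score} and (E2), $-\partial_h^2\ell(x)/D\ge I(h)-(\xi J^2+216L^3r)|h|_\infty^2$. Each term in the parentheses is at most $\gamma u_{\min}/8$, so (C2) gives the first bound. The second follows by Taylor expansion at $0$, where $|\partial_x\ell(0)|\le D\xi J$.
\end{proof}

Write $\pi_0$ for the prior and $Z=\int_Be^\ell\,d\pi_0$. Write $p_\Phi(\mat w,\mat z)$ for the probability of all records.

\begin{lem}\label{lem:mass}
There is $\Lambda$, at most a polynomial times $\log D$, such that for all $\Phi^\circ\in B(r/2)$ and all $\mat z$,
\[
\int_Bp_\Phi(\mat w,\mat z)\,d\pi_0\ge e^{-\Lambda}p_{\Phi^\circ}(\mat w,\mat z).
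\]
In particular, $Z\ge e^{-\Lambda}$.
\end{lem}

\begin{proof}
The set $(1-1/D)\Phi^\circ+\Omega/D$ lies in $B$. On this set $p_\Phi(\mat w,\mat z)\ge(1-1/D)^{LD}p_{\Phi^\circ}(\mat w,\mat z)\ge4^{-L}p_{\Phi^\circ}(\mat w,\mat z)$.

Its prior mass is a product over blocks. For $\beta\ge1$, a block of size $n$ contributes at least $D^{-n\beta}$, by a change of variables. For $\beta<1$, the density is at least $\Gamma(n\beta)/\Gamma(\beta)^n\ge\beta^n/2$, and the volume is $D^{1-n}/(n-1)!$. This proves the first claim. For the second, take $\Phi^\circ=\Phi^*$ and sum over $\mat z$.
\end{proof}

\begin{lem}\label{lem:global}
Except with negligible probability, $\pi(\Phi\notin\bigcup_ggB)$ is negligible.
\end{lem}

\begin{proof}
We use Schwartz's testing argument \cite{schwartz}. Let $\Omega'=\Omega\setminus\bigcup_ggB$. By (C3), $\TV(p_\Phi,p_*)\ge\Delta':=\Delta r\varphi/L$ on $\Omega'$.

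Put $t=\Delta'/(4L)$. Round the coordinates of $\Phi$ up to multiples of $t/J$ and normalize the blocks. The result $\Phi'$ satisfies $\Phi'\ge(1-t)\Phi$, so $p_{\Phi'}\ge(1-t)^Lp_\Phi$ and $\TV(p_{\Phi'},p_\Phi)\le\Delta'/4$. There are at most $(J/t+2)^J$ such points. For each, choose a set $A$ with $p_{\Phi'}(A)-p_*(A)=\TV(p_{\Phi'},p_*)$.

Let $\mathcal A$ be the event that every chosen set $A$ has empirical frequency within $\Delta'/4$ of $p_*(A)$. Its complement has negligible probability. Each $\Phi\in\Omega'$ has a chosen set with $p_\Phi(A)-p_*(A)\ge\Delta'/2$, so $\Pr_\Phi(\mathcal A)\le e^{-D\Delta'^2/8}$. By Fubini's theorem,
\[
\E\Big[1_{\mathcal A}\int_{\Omega'}e^\ell\,d\pi_0\Big]\le e^{-D\Delta'^2/8}.
\]
Apply Markov's inequality and divide by $Z\ge e^{-\Lambda}$.
\end{proof}

\subsubsection{The conditioned chain}

Let $\pi_B=\pi(\,\cdot\mid\Phi\in B)$, and let $\nu$ be its marginal on the labels. Given $x$, the records are independent under $\pi_B$, with laws $p_\Phi(z_d\mid w_d)$. The index $i$ below runs over all $mD$ labels.

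\begin{lem}\label{lem:leak}
There is an inverse polynomial $\kappa\le1$, not depending on $\xi$, such that $\E_\nu\,\pi(\Phi\notin B\mid\mat z_{-i})\le e^{-\kappa D}$ for every $i$.
\end{lem}

\begin{proof}
On $B\setminus B(r_1)$, Lemma~\ref{lem:curv} gives $\ell\le-\gamma u_{\min}r_1^2D/4$. Since $Z\ge e^{-\Lambda}$, this region has negligible mass under $\pi_B$.

Fix $x\in B(r_1)$, and let $N_j=\sum_dn_j(w_d,z_d)$. Differentiating \eqref{eq:model} gives
\[
\E[N_j\mid x]=\frac{\Phi_j}{s_j}\,\frac{\partial\ell}{\partial x_j}(x),\qquad\text{where }\Phi_j/s_j\le2 .
\]
By \eqref{eq:cauchy}, \eqref{eq:score} and (E2), for $j\in b$,
\[
\big|\E[N_j\mid x]/D-\Phi_j^*c_b\big|\le2(\xi+36L^2r_1)+Lr_1\le3a/4 .
\]
By Hoeffding's inequality, $|N_j/D-\Phi^*_jc_b|\le7a/8$ for all $j$, except with negligible probability.

Consider such a $\mat z$, and change its $i$th label arbitrarily. Each count changes by at most $L$. Given the resulting labels, a draw $\Phi'$ from $\pi$ is obtained by normalizing independent variables $Y_j\sim\mathrm{Gamma}(\beta+N_j)$ within blocks. A Gamma variable of shape $k$ deviates from $k$ by $t$ or more with probability at most $2e^{-t^2/(2(k+t))}$. So, except with negligible probability, $|Y_j/D-\Phi_j^*c_b|\le a$ for all $j$. In that case
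\[
|\Phi_j'-\Phi_j^*|\le\frac{(J+1)a}{c_b-Ja}\le\frac{4Ja}{c_b}=\frac{r\varphi}{c_b}\le rs_j,
\]
so $\Phi'\in B$. Since $\pi(\,\cdot\mid\mat z_{-i})$ is an average over the value of the $i$th label, the lemma follows. None of the exponents used depends on $\xi$.
\end{proof}

The next proof uses the two-scale decomposition of entropy \cite{govw,bb}. Its last step is the observation that integrating out a variable can only help \cite{lwk}.

\begin{lem}\label{lem:factor}
Under $\nu$, for all $f\ge0$,
\begin{align*}
\Ent f&\le51\,\tau L^5\gamma^{-1}\sum\nolimits_i\E\Ent(f\mid\mat z_{-i})&&\text{in case (a)},\\
\Var f&\le2^{13}\tau L^2D\sum\nolimits_i\E\Var(f\mid\mat z_{-i})&&\text{in case (b)}.
\end{align*}
\end{lem}

\begin{proof}
\textbf{Case (a).} On $B$ we have $\Phi_j\ge\Phi_j^*/2\ge s_j/(2L)$. So the second derivative of the log prior in direction $h$ is at most $4L^2J|h|_\infty^2\le\gamma D\|h\|_u^2/4$. By Lemma~\ref{lem:curv}, (F2) applies to the law of $x$ on $(X,\|\cdot\|_u)$ with $\lambda=\gamma D/2$.

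Let $g(x)=\E[f\mid x]$. Then $\partial_hg=\Cov(f,S_h\mid x)$, where
\[
S_h=\sum_d\sum_jn_j(w_d,z_d)\,s_jh_j/\Phi_j .
\]
The terms indexed by $d$ are independent given $x$ and are bounded by $2L^2|h|_{w_d}$. By Hoeffding's lemma and (E1), (F4) applies with $v=8L^4D\|h\|_u^2$. Thus $(\partial_hg)^2/g\le16L^4D\|h\|_u^2\Ent(f\mid x)$. The factor $D$ cancels in (F2), and (F1) gives
\begin{equation}\label{eq:twoscale}
\Ent f=\E\Ent(f\mid x)+\Ent g\le(1+16L^4/\gamma)\,\E\Ent(f\mid x).
\end{equation}

For $x\in B$ we have $p_\Phi(z\mid w)\ge\frac23\,2^{-L}e^{-L}\ge e^{-2L}$. Apply the definition of $\tau$ to $\sqrt f$ and use both parts of (F3). This bounds the entropy for one record by $3L\tau$ times the sum of its expected single-label conditional entropies. Summing over records by (F1),
\[
\E\Ent(f\mid x)\le3L\tau\sum_i\E\Ent(f\mid x,\mat z_{-i})\le3L\tau\sum_i\E\Ent(f\mid\mat z_{-i}).
\]
Together with \eqref{eq:twoscale}, this proves (a).

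\textbf{Case (b).} The prior is log-concave, so by Lemma~\ref{lem:curv} the law of $\Phi$ under $\pi_B$ is log-concave. Lemma~\ref{lem:iso}, with $y=\Phi$ and $n=D$, gives $\Var f\le2^{13}L^2D\,\E\Var(f\mid x)$. By (F1), $\E\Var(f\mid x)\le\tau\sum_i\E\Var(f\mid\mat z_{-i})$.
\end{proof}

\subsubsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We compare the chain with one confined to a single mode, as is done for spin systems in \cite{ghs}. By symmetry, assume that $\widehat\Phi$ is close to $\Phi^*$ itself. Let $\hat x$ be its coordinates and $\nu_0$ the initial law of the labels.

Lemma~\ref{lem:mass} with $\Phi^\circ=\widehat\Phi$ gives $Z\nu\ge e^{\ell(\hat x)-\Lambda}\nu_0$. We have $Z\le e^{D\xi J}$ by Lemma~\ref{lem:curv}, and $\ell(\hat x)\ge-6LD|\hat x|_\infty$ by \eqref{eq:cauchy}. Now fix $\xi$ so that also $\xi\le\kappa/(8J)$. Take $R$ so large that $|\hat x|_\infty\le\min\{r/2,\kappa/(48L)\}$ and $\Lambda\le\kappa D/4$. Then
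\begin{equation}\label{eq:warm}
\nu_0\le e^{\kappa D/2}\,\nu .
\end{equation}

Let $Q$ be the collapsed kernel, and let $Q_B$ be the random-scan Gibbs kernel of $\nu$. Conditioning a law on an event changes it, in total variation, by the probability of the complement. Hence
\[
\TV\big(Q(\mat z,\cdot),Q_B(\mat z,\cdot)\big)\le\frac1{mD}\sum_i\pi(\Phi\notin B\mid\mat z_{-i}).
\]
The kernel $Q_B$ preserves the bound \eqref{eq:warm}. Telescoping and Lemma~\ref{lem:leak} therefore give
\begin{equation}\label{eq:couple}
\TV(\nu_0Q^n,\nu_0Q_B^n)\le n\,e^{-\kappa D/2}.
\end{equation}

Let $A$ be the constant in Lemma~\ref{lem:factor}. By convexity and (F1), each step of $Q_B$ multiplies the entropy (case (a)) or the variance (case (b)) of a density by at most $1-1/(AmD)$. By \eqref{eq:warm}, the initial entropy is at most $D$ and the initial variance is at most $e^D$. So $\TV(\nu_0Q_B^n,\nu)\le\epsilon$ after $\lceil A\log(D/\epsilon^2)\rceil$ sweeps in case (a), and after $\lceil3AD\rceil$ sweeps in case (b). For this $n$, the right side of \eqref{eq:couple} is $\tau$ times a negligible quantity.

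The posterior is invariant under $G$ and the boxes $gB$ are disjoint. So a random relabeling turns $\nu$ into the posterior of the labels given $\Phi\in\bigcup_ggB$. By Lemma~\ref{lem:global}, this is negligibly far from their posterior. Relabeling commutes with $Q$, so additional sweeps cannot increase the distance.
\end{proof}

\subsection{Analysis of the hybrid method for LDA}

Here \emph{polynomial} refers to the parameters listed in Theorem~\ref{thm:lda}. LDA has the form \eqref{eq:model}, with $j=(v,k)$, one block per topic, $c_b=m/K$, and $G$ the symmetric group. Choose $s_{vk}=s_v:=\max_l\Phi^*_{vl}\in[\mu_v,K\mu_v]$ and $\varphi=\mu_{\min}/K$. Let $L_0=3m(K+m/\alpha)$. Take $L=L_0/\rho$ in case (a) and $L=L_0$ in case (b). Since $s_v/L\le\mu_v/m$, the $\tau$ of Theorem~\ref{thm:lda} is admissible in Theorem~\ref{thm:general}.

\begin{lem}\label{lem:c12}
Conditions (C1) and (C2) hold with $\gamma=\sigma^6/(169\,mK^3(\alpha_0+2)^4)$. In case (a), hypothesis (a) of Theorem~\ref{thm:general} holds.
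\end{lem}

\begin{proof}
Given any set of other labels in its document, a label takes each value with probability at least $\alpha/(m+\alpha_0)$. So, given any set of other words, a word equals $v$ with probability at least $s_v/(K+m/\alpha)$. Therefore
\[
p_{\Phi^*+s/L}(w)=\sum_{A\subseteq[m]}p_*(w_{A^c})\prod_{i\in A}\frac{s_{w_i}}L\le p_*(w)\Big(1+\frac{K+m/\alpha}L\Big)^m\le e^{1/3}p_*(w).
\]
This gives (C1). In case (a), $\Phi^*_{vk}\ge\rho s_v\ge s_v/L$, and $p_*(z\mid w)\ge(\rho/(K+m/\alpha))^m\ge e^{-L}$.

For (C2), fix $h\in X$. A dot denotes $\partial_h$ at $\Phi^*$. A bar denotes multiplication of every mode by the fixed matrix $\mathrm{diag}(\mu)^{-1/2}$. Let $\eta=\|\dot{\bar{\mat P}}_3\|_F$. The first three words carry at most the Fisher information of the whole document, and $\mat P_3\le K^2\mu^{\otimes3}$ entrywise. Hence $I(h)\ge\eta^2/K^2$.

The tensors $\dot{\bar{\mat P}}_2$ and $\dot{\bar{\mat P}}_1$ are contractions of $\dot{\bar{\mat P}}_3$ with the unit vector $\sqrt\mu$, so their norms are at most $\eta$. Also $\|\bar{\mat P}_1\|=1$, and $\|\bar{\mat P}_2\|_F\le\sqrt K$ because $\mat P_2\le K\mu^{\otimes2}$. After rescaling, the derivative of the bracket in \eqref{eq:m3} thus has norm at most $(1+3(1+\sqrt K)+6)\eta\le13\sqrt K\eta$. Put $\psi_k=\bar\Phi_k/\sqrt K$ and $\mat T=\sum_k\psi_k^{\otimes3}$. Then
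\[
\|\dot{\mat T}\|_F\le\tfrac{13}2(\alpha_0+2)^2\eta .
\]

The matrix $\Psi=(\psi_k)$ has columns of norm at most $1$ and least singular value $\sigma$. Let $\psi^k$ be the dual basis of its column span, and let
\[
e_k=\dot{\mat T}(\mat I,\psi^k,\psi^k)=\dot\psi_k+2\langle\dot\psi_k,\psi^k\rangle\psi_k .
\]
Then $\dot\psi_k=e_k-\frac23\langle e_k,\psi^k\rangle\psi_k$, so $\|\dot\psi_k\|\le2\|e_k\|/\sigma$. Moreover $\sum_k\|e_k\|^2\le\sigma^{-4}\|\dot{\mat T}\|_F^2$. Hence $\|\dot\Psi\|_F\le13(\alpha_0+2)^2\sigma^{-3}\eta$.

Finally, $u_{vk}\le m\mu_v$ gives $\|\dot\Psi\|_F^2=\sum_{v,k}s_v^2h_{vk}^2/(K\mu_v)\ge\|h\|_u^2/(Km)$. Combining the three estimates proves (C2).
\end{proof}

The next lemma is the usual stability of spectral LDA \cite{spectral-lda,power}. We derive it in the form that we need.

\begin{lem}\label{lem:spectral}
Let $\Phi$ be a topic matrix with $\sigma_{\min}(\Phi)\ge\varsigma$. There is $R_0$, polynomial in $K,\alpha_0,1/\varsigma$, with the following property. Given a symmetric probability tensor within $\ell_1$ distance $\eta\le1/R_0$ of $\mat P_3(\Phi)$, spectral LDA returns $\widehat\Phi$ with $\dist(\widehat\Phi,\Phi)\le R_0\eta$, with probability at least $1-\delta$.
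\end{lem}

\begin{proof}
We use \cite[Theorem 5.1]{power} with unit weights. It states that if a symmetric tensor is within operator norm $\eta'\le c/K$ of $\sum_ko_k^{\otimes3}$, for an orthonormal basis $o_k$ of $\R^K$ and an absolute $c>0$, then the robust power method recovers every $o_k$ to error $8\eta'$ with probability $1-\delta$. It needs $\mathrm{poly}(K)\log(1/\delta)$ restarts and $O(\log K+\log\log(1/\eta'))$ iterations.

Write $\approx$ for equality up to $\eta$ times a polynomial in $K,\alpha_0,1/\varsigma$. By \eqref{eq:m2} and \eqref{eq:m3}, $\widehat{\mat M}_i\approx\mat M_i$. Weyl's inequality gives $\|\mat W\|^2\le2/\varsigma^2$. The square matrix $\mat A=\mat W^\top\Phi$ satisfies $\mat A\mat A^\top\approx\mat I$, so $\mat A\approx\mat O$ for its orthogonal polar factor $\mat O=(o_k)$. Thus $\widehat{\mat M}_3(\mat W,\mat W,\mat W)\approx\sum_ko_k^{\otimes3}$, and $\hat o_k\approx o_k$ after a permutation. It follows that $\widehat\Phi_k\approx\Phi\mat A^\top o_k\approx\Phi_k$.
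\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lda}]
We first check (C3). We have $\sigma_{\min}(\Phi^*)\ge2\varsigma$ for $\varsigma=\sigma\sqrt{\mu_{\min}}/2$. So distinct true topics differ by at least $\varsigma/\sqrt V$ in some entry.

Suppose that $\eta\ge2\TV(p_\Phi,p_*)$ is below a suitable inverse polynomial. By \eqref{eq:m2} and Weyl's inequality, $\sigma_{\min}(\Phi)\ge\varsigma$. On input $\mat P_3(\Phi^*)$, Lemma~\ref{lem:spectral} applies to both $\Phi$ and $\Phi^*$. With positive probability the output is within $R_0\eta$ of both, so $\dist(\Phi,\Phi^*)\le2R_0\eta$. For larger total variation distances, use $\dist\le1$. This proves (C3) with an inverse polynomial $\Delta$.

Apply Hoeffding's inequality to the $V^3$ entries of the empirical $\mat P_3$, and then Lemma~\ref{lem:spectral}. This shows that step 1 achieves any prescribed inverse polynomial accuracy, except with probability $\delta$ plus a negligible term. Flooring and renormalizing multiply the error by $O(V)$ and add $O(V/D)$. They leave all entries at least $1/(2D)$.

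Step 2 is the Gibbs sampler of the product measure $\nu_0=\prod_dp_{\widehat\Phi}(z_d\mid w_d)$. In each factor, every point has probability at least $e^{-H}$. Here $H=2L$ in case (a), and $H=m\log(2DL)$ in case (b). By (F1) and (F3), as in Lemma~\ref{lem:factor}, the divergence from $\nu_0$ after $T$ sweeps is at most $DH\exp(-T/((2+H)\tau))$. For the stated $T$, the labels are therefore within $\epsilon/3$ of $\nu_0$.

Apply Theorem~\ref{thm:general} with $\epsilon/3$ and the parameters of Lemma~\ref{lem:c12}. By \eqref{eq:tau}, $\log\tau$ is polynomial. So the remaining error term is at most $\epsilon/3$ once $R$ is enlarged. Step 4 draws $\Phi$ exactly from $\pi(\Phi\mid\mat z)$ and adds no error.
\end{proof}

\subsection{Analysis of random initialization}

We now prove Theorem~\ref{thm:trap}. For large $D$ the chain follows a differential equation \cite{kurtz}. We find a trap for the chain, and show that the equation leads into it from one side of an unstable equilibrium. We then show that random labels send the chain to that side with constant probability. The last step follows the standard picture of exit from a saddle \cite{kifer}.

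\subsubsection{The limiting flow}

Let $Y_n$ be the empirical distribution of the pairs $(w_d,z_d)\in[3]^3\times[3]^3$ after $n$ steps. It is a Markov chain. For a distribution $y$ on pairs, redefine
\[
N_{vk}=\sum_{i=1}^3\Pr\nolimits_y(w_i=v,z_i=k),\qquad N_k=\sum_vN_{vk},\qquad\Phi(y)_{vk}=N_{vk}/N_k .
\]
Let $P_i^\Phi$ redraw the $i$th label of a document with the topics fixed at $\Phi$. Let $\mathcal Y$ be the set of strictly positive distributions. Uniformly on compact subsets of $\mathcal Y$,
\begin{equation}\label{eq:drift}
\E[Y_{n+1}-Y_n\mid Y_n=y]=\frac{f(y)}{3D}+O(D^{-2}),\qquad f(y)=\sum_{i=1}^3\big(yP_i^{\Phi(y)}-y\big).
\end{equation}
The field $f$ is smooth on $\mathcal Y$. Since $f(y)\ge-3y$, the flow $\dot y=f(y)$ stays in $\mathcal Y$. One unit of time is one sweep.

We use the free energy of \cite{nh}. With $\Phi=\Phi(y)$, it is
\begin{equation}\label{eq:F}
F(y)=\sum_{w,z}y(w,z)\log\frac{p_\Phi(w,z)}{y(z\mid w)}=\sum_wy(w)\log p_\Phi(w)-\KL\big(y\,\big\|\,y(w)p_\Phi(z\mid w)\big).
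\end{equation}
It extends continuously to all distributions. Stirling's formula shows that the posterior probability of a feasible $y$ is proportional to $e^{DF(y)+O(\log D)}$. Stationarity gives $\Pr(Y_n=y'\mid Y_0=y)\le\pi(y')/\pi(y)$, and there are $D^{O(1)}$ states. So, for fixed $\eta>0$ and any initial state,
\begin{equation}\label{eq:barrier}
\Pr\big[F(Y_n)\le F(Y_0)-\eta\text{ for some }n\le e^{\eta D/2}\big]\le D^{O(1)}e^{-\eta D/2}.
\end{equation}

The matrix $\Phi(y)$ maximizes the first expression in \eqref{eq:F} over $\Phi$, so it may be held fixed when differentiating. Writing $y_i=yP_i^{\Phi(y)}$, we obtain along the flow
\begin{equation}\label{eq:lyap}
\dot F=\sum_i\big[\KL(y\|y_i)+\KL(y_i\|y)\big]\ge\sum_i\|y_i-y\|_1^2 .
\end{equation}

\subsubsection{The trap and its basin}

Let $\ell_\alpha(\Phi)=\sum_wp_*(w)\log p_\Phi(w)$ and $\mathcal C=\{\Phi:\max_k\Phi_{vk}\ge1/4\text{ for all }v\}$. As $\alpha\to0$, uniformly on $\mathcal C$,
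\[
\ell_\alpha(\Phi)\to\ell_0(\Phi)=\frac13\sum_v\log\Big(\frac13\sum_k\Phi_{vk}^3\Big).
\]
Indeed, documents with two different words have total probability $O(\alpha)$ under $p_*$, and $p_\Phi(w)$ is at least a constant times $\alpha^2$ on $\mathcal C$.

Let $\Phi^\circ$ have columns $(0,0,1)$, $(0,0,1)$ and $(\frac12,\frac12,0)$. Put $\ell^\circ=\ell_0(\Phi^\circ)=-\log3-\frac53\log2$. Near $\Phi^\circ$, write $\epsilon_1=1-\Phi_{31}$, $\epsilon_2=1-\Phi_{32}$, $\epsilon_3=\Phi_{33}$ and $\Phi_{13}=(1-\epsilon_3)(\frac12+t)$. Then
\[
\ell_0(\Phi)-\ell^\circ=-\tfrac12(\epsilon_1+\epsilon_2)-2\epsilon_3+\log(1-4t^2)+O(\epsilon_1^2+\epsilon_2^2+\epsilon_3^2).
\]
So $\Phi^\circ$ is a strict local maximum. Choose a closed entrywise ball $U$ around it, of radius at most $0.1$, on which it is the unique maximum. Let $U'$ be the open ball of half the radius. Choose $\eta\in(0,10^{-3}]$ with $\ell_0\le\ell^\circ-6\eta$ on $U\setminus U'$. From now on $\alpha$ is small enough that $|\ell_\alpha-\ell_0|\le\eta$ on $\mathcal C$. Define the open set
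\[
\mathcal T=\{y\in\mathcal Y:\Phi(y)\in U',\ F(y)>\ell^\circ-3\eta\}.
\]

\begin{lem}\label{lem:stay}
Let $\alpha$ be small, and suppose the empirical law of the documents is within $o(1)$ of $p_*$. From any state in $\mathcal T$, the empirical topics stay in $U$ for $e^{\eta D/2}$ steps with probability $1-o(1)$. The posterior probability that they lie in a relabeling of $U$ is $e^{-\Omega(D)}$.
\end{lem}

\begin{proof}
If $\Phi(y)\in U$, then the term $\sum_wy(w)\log p_\Phi(w)$ in \eqref{eq:F} is at most $\ell_0(\Phi(y))+2\eta$. Call such a state \emph{bad} if $\Phi(y)\notin U'$, or if $N_k\le0.01$ for some $k$. In the first case, $F\le\ell^\circ-4\eta$.

In the second case, let $v=3$ if $k\le2$, and let $v=1$ if $k=3$. For small $\alpha$ we have $y(vvv)\,p_\Phi(kkk\mid vvv)\ge0.09$, whereas $y(vvv,kkk)\le0.01$. By Pinsker's inequality, the divergence in \eqref{eq:F} exceeds $6\eta$. So again $F\le\ell^\circ-4\eta$.

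While all $N_k$ exceed $0.01$, one step changes $\Phi(y)$ by $O(1/D)$. The chain must therefore visit a bad state before it leaves $U$, and \eqref{eq:barrier} gives the first claim.

For the second, $F\le\ell^\circ+2\eta$ whenever $\Phi(y)$ lies in a relabeling of $U$. There are feasible states within $o(1)$ of $p_*(w,z)$. At those states $F=\ell_\alpha(\Phi^*)+o(1)$, and $\ell_\alpha(\Phi^*)\to-\log3>\ell^\circ+1$ as $\alpha\to0$.
\end{proof}

Let $\Sigma$ be the set of $y\in\mathcal Y$ that have word marginal $p_*$, are invariant under exchanging words $1$ and $2$, and are invariant under exchanging labels $1$ and $2$. The flow preserves $\Sigma$. On $\Sigma$ the topics are determined by $a=\Phi_{31}=\Phi_{32}$ and $b=\Phi_{33}$.

\begin{lem}\label{lem:basin}
For all small $\alpha$, the flow from any $y\in\Sigma$ with $a>b$ and $F(y)>-3\log3$ enters $\mathcal T$.
\end{lem}

\begin{proof}
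If $a=b$, then all topics coincide, and $F\le\ell_\alpha\le-3\log3$. So $a>b$ for all time. Also $\sum_k\Phi_{vk}N_k=1$ and $\sum_kN_k=3$, so $\Phi(y)\in\mathcal C$.

Since $F$ is bounded, \eqref{eq:lyap} gives times $t_n\to\infty$ at which all $y_i-y$ tend to zero. Pass to a subsequence along which $y\to y^\infty$ and $\Phi(y)\to\Phi^\infty$. The kernels $P_i^\Phi$ are continuous on $\mathcal C$. For each $w$, their only common invariant law is $p_\Phi(z\mid w)$. Hence $y^\infty=p_*(w)p_{\Phi^\infty}(z\mid w)$. All its $N_k$ are positive, so $\Phi(y^\infty)=\Phi^\infty$ and $F(y^\infty)=\ell_\alpha(\Phi^\infty)$. The limit thus satisfies
\begin{equation}\label{eq:fixed}
a\ge b,\qquad\ell_\alpha(a,b)>-3\log3,\qquad a(1-a)\partial_a\ell_\alpha=b(1-b)\partial_b\ell_\alpha=0 .
\end{equation}
For the last part, note that the two expressions equal $N_{31}+N_{32}-a(N_1+N_2)$ and $N_{33}-bN_3$, computed under $p_*(w)p_\Phi(z\mid w)$. Each document contributes a bounded amount to them. So they converge uniformly on $\mathcal C$, as $\alpha\to0$, to the same expressions for $\ell_0$.

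Put $A=2a^3+b^3$ and $A'=2(1-a)^3+(1-b)^3$. Then
\[
\partial_a\ell_0=\frac{2a^2}A-\frac{4(1-a)^2}{A'},\qquad\partial_b\ell_0=\frac{b^2}A-\frac{2(1-b)^2}{A'} .
\]
If $a,b\in(0,1)$ and both derivatives vanish, then $a=b$. If $a=1$ and $0<b<1$, then $\partial_b\ell_0<0$. If $b=0$ and $0<a<1$, then $\partial_a\ell_0>0$, because $4a(1-a)^2<1\le A'$. On the diagonal, $\ell_0\ge-3\log3$ only at $(\frac13,\frac13)$. So as $\alpha\to0$, solutions of \eqref{eq:fixed} in $\mathcal C$ can accumulate only at $(1,0)$ and $(\frac13,\frac13)$.

The point $(\frac13,\frac13)$ is critical for every $\ell_\alpha$, and $\ell_\alpha\to\ell_0$ in $C^2$ near it. In the coordinates $a=s+t$, $b=s-2t$, the Hessian of $\ell_0$ there is $\mathrm{diag}(-27/2,\,54)$, which is invertible. So, for small $\alpha$, it is the only critical point of $\ell_\alpha$ in a fixed neighborhood. It violates the strict inequality in \eqref{eq:fixed}.

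Hence all solutions tend to $(1,0)$, which is $\Phi^\circ$. For small $\alpha$, it follows that $y(t_n)\in\mathcal T$ for large $n$.
\end{proof}

\subsubsection{Leaving the saddle}

Fix $\alpha$ as above. Constants may now depend on $\alpha$ and $\beta$. Let $q$ be the prior law of the labels of one document. Then $y_*=p_*\otimes q$ is an equilibrium with uniform topics, and $F(y_*)=-3\log3$. Call a tangent vector $\zeta$ of $\Sigma$ \emph{good} if $F''(y_*)[\zeta,\zeta]>0$ and $a-b$ has positive derivative along $\zeta$ at $y_*$. Good vectors form an open cone in the tangent space of $\Sigma$.

\begin{lem}\label{lem:eig}
The derivative $\mathcal A=f'(y_*)$ is diagonalizable with real spectrum. Its largest eigenvalue $\lambda$ is positive and has a good eigenvector. Also, $F'(y_*)$ vanishes on the tangent space of $\Sigma$.
\end{lem}

\begin{proof}
Write tangent vectors as $y_*g$, and use the inner product of $L^2(y_*)$. Let $\psi_1,\psi_2$ be an orthonormal basis of the centered functions on $[3]$ under the uniform law. Put $h_{jl}=\sum_i\psi_j(w_i)\psi_l(z_i)$. Under $y_*$, words and labels are independent, with
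\[
\E\,\psi_j(z_1)\psi_l(z_2)=\frac{1[j=l]}{1+3\alpha},\qquad\E\,\psi_j(w_1)\psi_l(w_2)=\frac{(1-\alpha)^2\,1[j=l]}{1+3\alpha}.
\]
So the four functions $h_{jl}$ are orthogonal, with squared norm $3\omega$, where $\omega=1+2(1-\alpha)^2/(1+3\alpha)^2>1$. Let $\Pi$ be the orthogonal projection onto their span $H$.

To first order in $g$, the relative change of $\Phi(y)_{vk}$ is $\frac13\sum_{j,l}\langle g,h_{jl}\rangle\psi_j(v)\psi_l(k)$ plus a function of $v$. Hence $\tilde y=p_*(w)p_{\Phi(y)}(z\mid w)$ equals $y_*(1+\omega\Pi g)$ to first order. Since $f(y)=\sum_i(y-\tilde y)(P_i^{\Phi(y)}-\mathrm{Id})$, we obtain
\[
\mathcal Ag=\mathcal L(\omega\Pi-\mathrm{Id})g,\qquad\mathcal L=\sum_i(\mathrm{Id}-P_i),
\]
where $P_i$ is the update with uniform topics.

Functions of $w$ alone lie in the kernel of $\mathcal A$. Their orthogonal complement $G_0$ contains $H$, and $\mathcal L$ is positive definite on it. So $\mathcal A$ is self-adjoint on $G_0$ for the inner product $\langle g,\mathcal L^{-1}g'\rangle$. Its quadratic form is $\mathcal Q(g)=\omega\|\Pi g\|^2-\|g\|^2$, which is positive on $H$. This proves that $\mathcal A$ is diagonalizable with real spectrum and that $\lambda>0$.

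When the word marginal is $p_*$, we have $F(y)=-\KL(y\|y_*)+\sum_{v,k}N_{vk}\log(N_{vk}/N_k)$. Expanding for $g\in G_0$ gives
\[
F(y_*(1+g))=F(y_*)+\tfrac12\mathcal Q(g)+O(\|g\|^3).
\]

Let $E$ be the eigenspace of $\lambda$. The form $\mathcal Q$ is positive on $E$, so $\Pi$ is injective on $E$. Both $\mathcal A$ and $\Pi$ commute with permutations of words and with permutations of labels. These permutations together act irreducibly on $H$. Hence $\Pi E=H$.

Let $\psi=1[\,\cdot=3]-\frac13$, and take $g\in E$ with $\Pi g=-\sum_i\psi(w_i)\psi(z_i)$. By injectivity, $g$ has the two symmetries that define $\Sigma$. It satisfies $\mathcal Q(g)>0$, and by the formula for the change of $\Phi(y)$ it increases $a-b$. So $y_*g$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $y_0(t)$ be the flow from $p_*\otimes\mathrm{uniform}$. Along it, labels remain independent of words and the topics remain uniform. So $y_0(t)\to y_*$ exponentially fast, and $\mathcal A(t)=f'(y_0(t))$ differs from $\mathcal A$ by an integrable function. By Gronwall's inequality, the propagator of $\dot\zeta=\mathcal A(t)\zeta$ satisfies
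\begin{equation}\label{eq:prop}
\|\mathcal R(t,s)\|\le Ce^{\lambda(t-s)}\qquad(t\ge s).
\end{equation}

\textbf{A good initial direction.} Let $\zeta_*$ be the good eigenvector. Variation of constants gives
\[
\|e^{-\lambda(t-s)}\mathcal R(t,s)\zeta_*-\zeta_*\|\le C\int_s^\infty\|\mathcal A(t')-\mathcal A\|\,dt' .
\]
Fix a large $s$, and put $\zeta_0=e^{\lambda s}\mathcal R(s,0)^{-1}\zeta_*$. The propagators preserve the tangent space of $\Sigma$. So $\zeta_0$ is tangent to $\Sigma$, and for $t\ge s$ the vectors $e^{-\lambda t}\mathcal R(t,0)\zeta_0$ lie in a compact set $\mathcal V$ of good vectors.

\textbf{A reference trajectory.} We choose a small constant $\epsilon$, then a large constant $M$, and then let $D\to\infty$. Put $e(t)=Me^{\lambda t}/\sqrt D$, and define $t_D=O(\log D)$ by $e(t_D)=\epsilon$. Let $\bar y(t)\in\Sigma$ be the flow from $y_0(0)+M\zeta_0/\sqrt D$. As long as $\|\bar y-y_0\|=O(e(t))$, Taylor expansion and \eqref{eq:prop} give
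\[
\bar y(t)-y_0(t)=\frac M{\sqrt D}\,\mathcal R(t,0)\zeta_0+O(e(t)^2).
\]
For small $\epsilon$, this estimate maintains its own hypothesis up to time $t_D$. Hence, for large $D$, the point $\bar y(t_D)$ lies in the compact set
\[
\mathcal K=\{y\in\Sigma:\|y-y_*-\epsilon\zeta\|\le C\epsilon^2\text{ for some }\zeta\in\mathcal V\}.
\]
This set does not depend on $M$ or $D$. Fix $\epsilon$ so small that $a>b$ and $F>-3\log3$ on $\mathcal K$; this is possible by Lemma~\ref{lem:eig}. By Lemma~\ref{lem:basin}, $\mathcal K$ lies in the open set $\mathcal B\subseteq\mathcal Y$ of points whose flow enters $\mathcal T$.

\textbf{The chain follows the reference trajectory.} The state $Y_0$ is the empirical law of $D$ independent draws from the positive distribution $y_0(0)$. By the central limit theorem, $\|Y_0-\bar y(0)\|\le1/\sqrt D$ has probability at least some $c(M)>0$. Condition on this event.

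Let $t_n=n/(3D)$, and let $S_n$ be the martingale part of $Y_n-Y_0$. Its increments are $O(1/D)$, so $\E\|S_n\|^2\le Ct_n/D$. Apply Doob's inequality at each integer time and take a union bound. With probability at least $1/2$, we get $\|S_n\|\le Ce^{\lambda t_n/2}/\sqrt D$ for all $n$.

Put $d_n=Y_n-\bar y(t_n)-S_n$. As long as $t_n\le t_D$ and $\|Y_n-\bar y(t_n)\|\le e(t_n)$, Eq.~\eqref{eq:drift} gives
\[
d_{n+1}=\mathcal R(t_{n+1},t_n)\,d_n+D^{-1}\,O\big(\|S_n\|+D^{-1}+e(t_n)\|d_n\|\big).
\]
We have $D^{-1}\sum_{t_n\le t_D}e(t_n)=O(\epsilon)$. So \eqref{eq:prop} and Gronwall's inequality give
\[
\|Y_n-\bar y(t_n)\|\le Ce^{\lambda t_n}/\sqrt D=Ce(t_n)/M,
\]
with $C$ independent of $M$. For $M>C$, this maintains the hypothesis up to time $t_D$.

Choose $M$ so large that the closed $(2C\epsilon/M)$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\mathcal B$. Then, with probability at least $c(M)/2$, the chain is in $\mathcal K'$ after $\lfloor3Dt_D\rfloor$ steps.

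\textbf{Entering the trap.} The set $\mathcal K'$ is compact and $\mathcal T$ is open. So every trajectory from $\mathcal K'$ enters $\mathcal T$ within a bounded time and with a uniform margin. Over a bounded time, \eqref{eq:drift}, Doob's inequality and Gronwall's inequality keep the chain within $o(1)$ of the flow with probability $1-o(1)$.

Thus the chain enters $\mathcal T$ within $O(\log D)$ sweeps with probability at least $c(M)/3$. On this event, the empirical law of the documents is within $O(M/\sqrt D)$ of $p_*$. Lemma~\ref{lem:stay} completes the proof, since $\Phi_{31},\Phi_{32}\ge0.9$ on $U$.
\end{proof}

\end{document}
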